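# Accuracy Parity for Every Loss: The Limits of Fair Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation that is independent of the protected attribute enforces statistical parity whichever loss its user minimizes. We ask whether it can also equalize the groups' expected losses, again whichever loss is minimized. When the base rates differ by $\Delta>0$, this is impossible, but the unavoidable disparity can be exponentially small in $1/\Delta$. For two groups and noiseless binary labels we compute it exactly over all cost-sensitive losses. In the symmetric case it is asymptotic to $(\Delta/2)e^{-1/\Delta}$, whereas the error decomposition bound of Zhao and Gordon is never below $\Delta$. For each attainable disparity, we construct one representation that is the most accurate for all losses simultaneously.

We then give two extensions, each tight up to a factor depending only on the group proportions. With many groups and classes, the optimal disparity is an explicit $f$-divergence between label distributions. With noisy binary labels, it is determined by exponentially weighted tails of the groups' optimal error curves.

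## 1 Introduction

In fair representation learning, a data owner publishes features that are independent of a protected attribute, and users train their own predictors on them (Zemel et al., 2013; Madras et al., 2018). The owner need not know the users' objectives. A cautious lender and an aggressive lender will both satisfy statistical parity.

Zhao and Gordon (2022) quantified the price of this guarantee. If the base rates of two groups differ by $\Delta$, then their error rates sum to at least $\Delta$. They also gave conditions under which fair representations provide *accuracy parity*, meaning similar error rates across groups. However, their bound on the disparity covers every classifier, including the constant ones, so it cannot fall below $\Delta$. Their optimal classifier for noiseless labels does equalize the error rates, but it gives one group only false negatives and the other only false positives. The balance is lost once the two mistakes have different costs. This raises three questions.

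- **Q1.** How closely can one fair representation equalize the groups' losses for every user who minimizes their own loss?
- **Q2.** What does this cost in accuracy, and which representation is optimal?
- **Q3.** What governs the answer when there are many groups and classes, or when labels are noisy?

For Q1, we prove a lower bound that holds for every distribution and is attained whenever the labels are noiseless. It is positive but exponentially small in $1/\Delta$. For Q2, we determine the whole tradeoff curve for noiseless labels and attain it for all losses with one encoder. With equally large groups, this encoder still meets the Zhao–Gordon bound on classification error. For Q3, we give matching upper and lower bounds in both settings.

## 2 Preliminaries

### 2.1 Notation

Let $\mu$ be the law of $(X,A,Y)$, let $\mu_a$ be its conditional law given $A=a$, and put $w_a=\Pr(A=a)>0$ and $w=\min_a w_a$. A *representation* $Z$ is a randomized function of $(X,A)$. It is *fair* if it is independent of $A$. A *head* is a randomized decision rule that sees only $Z$. We call $\mu$ *noiseless* if $Y$ is a function of $(X,A)$. All spaces are standard Borel.

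Outside Section 6, $A$ and $Y$ take values in $\{0,1\}$. We write

$$\alpha=\pi_0=\mu_0(Y=1),\qquad \beta=\pi_1=\mu_1(Y=1),\qquad \Delta=\alpha-\beta>0,\qquad \delta_a=w_a\Delta,$$

and $\eta=\Pr(Y=1\mid Z)$. The phrase *by symmetry* refers to exchanging the two labels and the two groups at the same time.

The function $\Psi(s)=s-1-\ln s$ decreases from $\infty$ to $0$ on $(0,1]$. Its inverse $\psi$ satisfies $\psi(x)=e^{\psi(x)-1-x}$, so

$$e^{-1-x}\le\psi(x)\le e^{-x}.$$

### 2.2 Accuracy Parity for Every Loss

For $t\in[0,1]$, let a false positive cost $t$ and a false negative cost $1-t$. A head is *$t$-optimal* if it minimizes the population cost. The minimum is

$$R_Z(t)=\mathbb E\min\{(1-t)\eta,\ t(1-\eta)\}.$$

Let $\mathrm{FN}_a=\mu_a(Y=1,\widehat Y=0)$ and $\mathrm{FP}_a=\mu_a(Y=0,\widehat Y=1)$, and let $\mathrm{Err}^t_a$ be the cost in group $a$. Since $\mathrm{FP}_a=\mathrm{FN}_a+\mu_a(\widehat Y=1)-\pi_a$, we have

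$$\mathrm{Err}^t_0-\mathrm{Err}^t_1=\mathrm{FN}_0-\mathrm{FN}_1-t\Delta+t\big(\mu_0(\widehat Y=1)-\mu_1(\widehat Y=1)\big).\tag{1}$$

The last term vanishes when $Z$ is fair.

**Definition 1 (Cost disparity).** $\Gamma(Z)$ is the supremum of $|\mathrm{Err}^t_0-\mathrm{Err}^t_1|$ over all $t$ and all $t$-optimal heads.

More generally, a *loss* on $m$ labels is a compact set $L\subseteq[0,1]^m$. Each $v\in L$ is an action, which costs $v_y$ when the label is $y$. We require every label to have an action of cost zero, so that costs measure regret relative to knowing the label. Examples include the 0–1 loss, the rescaled Brier score, and classification with abstention.

**Definition 2 (Loss disparity).** $\overline\Gamma(Z)$ is the supremum of the difference between two groups' expected losses, over all losses and all heads that minimize the population loss.

For binary labels, the two notions agree within a factor of two. This follows from the mixture representation of Schervish (1989).

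**Lemma 3.** *For binary labels and two groups, $\Gamma(Z)\le\overline\Gamma(Z)\le2\Gamma(Z)$. For each loss there is a measure $\omega$ such that the minimal population loss is $\int R_Z\,d\omega$ for every $Z$.*

*Proof.* The function $B(x)=\min_{v\in L}\{(1-x)v_0+xv_1\}$ is concave, 1-Lipschitz, and zero at both endpoints. Hence

$$B(x)=\int\min\{(1-t)x,\ t(1-x)\}\,\omega(dt),$$

where $\omega=-B''$ has mass at most 2. An optimal action at $\eta=x\in(0,1)$ gives a supporting line of $B$ at $x$. Its cost vector is therefore the $\omega$-integral of the cost vectors of $t$-optimal decisions, suitably randomized at $t=x$. On $\{\eta\in\{0,1\}\}$, optimal actions cost zero almost surely in both groups. Thus the loss in group $a$ is $\int\mathrm{Err}_a^t\,\omega(dt)$ for one family of $t$-optimal heads. This gives the upper bound and the last claim. The lower bound is immediate. ∎

## 3 Tradeoff between Accuracy and Accuracy Parity

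**A Simple Example.** Take equally large groups and noiseless labels with $\alpha=0.55$ and $\beta=0.45$. Let $Z$ be the output of the optimal fair classifier of Zhao and Gordon. Its only errors are $\mathrm{FN}_0=\mathrm{FP}_1=0.05$, and $\eta\in\{0.05,0.95\}$. Every user with $t\in(0.05,0.95)$ predicts $Z$, so the groups' costs differ by $0.05\,|1-2t|$. This gives $\Gamma(Z)=0.045$. We will see that the best fair representation has $\Gamma\approx2.3\times10^{-6}$, with the same classification error.

For $\varepsilon\ge0$, define

$$R^*_\varepsilon(t)=\begin{cases}t\Big[\delta_1+w_0\displaystyle\int_t^{w_0}\frac{(s\Delta-\varepsilon)_+}{s^2}\,ds\Big],&0<t\le w_0,\\[3mm](1-t)\Big[\delta_0+w_1\displaystyle\int_{1-t}^{w_1}\frac{(s\Delta-\varepsilon)_+}{s^2}\,ds\Big],&w_0\le t<1.\end{cases}$$

**Theorem 4.** *For every $\mu$, a fair representation with $\Gamma(Z)\le\varepsilon$ satisfies $R_Z(t)\ge R^*_\varepsilon(t)$ for all $t\in(0,1)$.*

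**Remark.** Dropping the integral and taking $t=1/2$ recovers the Zhao–Gordon lower bound $w\Delta$ on the joint error. The integral is the additional price of accuracy parity. At $\varepsilon=0$ it diverges as $t\to0$, so the bound eventually exceeds the cost of a constant prediction. This yields an impossibility result.

**Corollary 5.** *For every $\mu$ and every fair $Z$,*

$$\Gamma(Z)\ge\varepsilon^*:=\max\Big\{\delta_0\,\psi\Big(\frac{1-\alpha}{\delta_0}\Big),\ \delta_1\,\psi\Big(\frac{\beta}{\delta_1}\Big)\Big\}>0.$$

When $w_0=w_1$ and $\alpha+\beta=1$, this reads $\varepsilon^*=\frac\Delta2\psi(\frac1\Delta-1)\sim\frac\Delta2e^{-1/\Delta}$ as $\Delta\to0$.

*Proof of Theorem 4.* By symmetry, assume $t\le w_0$. Let $b(x)=\min\{x/w_0,(1-x)/w_1\}$. Checking the cases $x\le t$, $t<x\le w_0$ and $x>w_0$ gives

$$\min\{(1-t)x,\ t(1-x)\}=t\,b(x)\Big[w_1+w_0\int_t^{w_0}\mathbf 1\{x\le s\}\frac{ds}{s^2}\Big].$$

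Taking expectations,

$$R_Z(t)=t\Big[w_1\,\mathbb E\,b(\eta)+w_0\int_t^{w_0}\mathbb E\big[b(\eta)\mathbf 1\{\eta\le s\}\big]\frac{ds}{s^2}\Big].\tag{2}$$

For $s\le w_0$, apply (1) to the $s$-optimal head $\mathbf 1\{\eta>s\}$:

$$\mathbb E\big[b(\eta)\mathbf 1\{\eta\le s\}\big]=\frac{\Pr(Y=1,\eta\le s)}{w_0}\ge\mathrm{FN}_0\ge(s\Delta-\varepsilon)_+.\tag{3}$$

For the head $\mathbf 1\{\eta>w_0\}$, we similarly have

$$\mathbb E\,b(\eta)\ge\mathrm{FN}_0+\mathrm{FP}_1\ge\big(\alpha-\mu_0(\widehat Y=1)\big)+\big(\mu_1(\widehat Y=1)-\beta\big)=\Delta.\tag{4}$$

Substituting (3) and (4) into (2) proves the theorem. ∎

*Proof of Corollary 5.* Let $\varepsilon=\Gamma(Z)$. Always predicting 1 shows that $R_Z(t)\le t\Pr(Y=0)=t(1-\alpha+\delta_1)$. Divide by $t$, apply Theorem 4, and let $t\to0$. If $\varepsilon<\delta_0$, we obtain

$$1-\alpha\ge w_0\int_0^{w_0}\frac{(s\Delta-\varepsilon)_+}{s^2}\,ds=\delta_0\Psi(\varepsilon/\delta_0),$$

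where $\Psi(0)=\infty$. Thus $\varepsilon\ge\delta_0\psi((1-\alpha)/\delta_0)$, which also holds if $\varepsilon\ge\delta_0$. The other term follows by symmetry. ∎

## 4 An Optimal Fair Representation

Suppose $\mu$ is noiseless, so that the group-wise Bayes classifiers return $Y$. This is also the setting of Zhao and Gordon's optimal classifier.

The groups have a mass $1-\alpha$ of negatives and a mass $\beta$ of positives in common. The remaining mass $\Delta$ is *contested*: it is positive in group 0 and negative in group 1. By (1), parity at cost $t$ holds if a fraction $t$ of the contested mass is rejected. We therefore spread it almost uniformly over the scores in $[0,1]$. We then mix in enough common mass to make each score equal to its posterior probability.

> **Algorithm 1: Fair representation with disparity at most $\varepsilon$**
>
> **Input:** $\varepsilon\ge\varepsilon^*$, the numbers $\alpha,\beta,w_0$, and the group-wise Bayes classifiers.
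>
> 1. Set $\tau_a=\min\{\varepsilon/\Delta,\ w_a\}$ for $a=0,1$.
> 2. Define three measures on $[0,1]$.
>    - $\mathsf C$ has density $\Delta$ on $[\tau_0,1-\tau_1]$ and an atom of mass $\Delta(\tau_0+\tau_1)$ at $w_0$.
>    - $\mathsf N$ has density $\Delta(w_0/z-1)$ on $[\tau_0,w_0]$ and an atom at 0 that brings its total mass to $1-\alpha$.
>    - $\mathsf P$ has density $\Delta(w_1/(1-z)-1)$ on $[w_0,1-\tau_1]$ and an atom at 1 that brings its total mass to $\beta$.
> 3. Given $(x,a)$, compute the label $y$. For $(a,y)=(0,0),(0,1),(1,0),(1,1)$, draw $Z$ from the normalization of $\mathsf N$, $\mathsf P+\mathsf C$, $\mathsf N+\mathsf C$, $\mathsf P$, respectively.

**Theorem 6.** *Let $\mu$ be noiseless and $\varepsilon\ge\varepsilon^*$. Algorithm 1 returns a fair $Z$ with $\Gamma(Z)\le\varepsilon$ and $R_Z=R^*_\varepsilon$. Consequently,*

$$\min_{Z\ \mathrm{fair}}\Gamma(Z)=\varepsilon^*.$$

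*Among fair representations with $\Gamma\le\varepsilon$, its output minimizes the optimal population loss for every loss simultaneously.*

**Remark.** If $w_0=w_1$, then $R^*_\varepsilon(1/2)=\Delta/4$. The two classification errors therefore sum to $\Delta$, which is the Zhao–Gordon bound. For $t\le1/2$, the cost exceeds the optimum under fairness alone by a factor of at most $1+\ln(1/(2t))$. Integrating over $t$ gives a factor of at most $3/2$ for the Brier score.

*Proof of Theorem 6.* The continuous part of $\mathsf N$ has mass $\delta_0\Psi(\tau_0/w_0)$. This is at most $1-\alpha$ because $\varepsilon\ge\varepsilon^*$. Hence $\mathsf N$ is well defined, and so is $\mathsf P$ by symmetry. The mass of $\mathsf C$ is $\Delta$, so $Z$ has law $\nu=\mathsf N+\mathsf P+\mathsf C$ in both groups and is fair.

Comparing densities and atoms gives

$$(\mathsf P+w_0\mathsf C)(dz)=z\,\nu(dz),\qquad \mathsf C(dz)=b(z)\,\nu(dz).$$

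The first identity says that $\eta=Z$. For a $t$-optimal head, $\mathrm{FN}_0-\mathrm{FN}_1$ therefore lies between $\mathsf C([0,t))$ and $\mathsf C([0,t])$. By (1), the signed disparity is $-\Delta\min\{t,\tau_0\}$ for $t<w_0$ and $\Delta\min\{1-t,\tau_1\}$ for $t>w_0$. At $t=w_0$ it lies in $[-\Delta\tau_0,\Delta\tau_1]$. Thus $\Gamma(Z)\le\varepsilon$.

The second identity gives $\mathbb E\,b(\eta)=\Delta$ and $\mathbb E[b(\eta)\mathbf 1\{\eta\le s\}]=(s\Delta-\varepsilon)_+$ for $s<w_0$. By (2) and symmetry, $R_Z=R^*_\varepsilon$. The remaining claims follow from Corollary 5, Theorem 4 and Lemma 3. ∎

## 5 Approximately Fair Representations

A small violation of fairness does not remove the obstruction. Zero disparity requires $Z$ to separate the groups, in total variation, at least as well as the label does.

**Corollary 7.** *Let $0\le\gamma<\Delta$ and $\delta'_a=w_a(\Delta-\gamma)$. If $d_{\rm TV}(\mu_0(Z),\mu_1(Z))\le\gamma$, then*

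$$\Gamma(Z)\ge\max\Big\{\delta'_0\,\psi\Big(\frac{1-\alpha+w_1\gamma}{\delta'_0}\Big),\ \delta'_1\,\psi\Big(\frac{\beta+w_0\gamma}{\delta'_1}\Big)\Big\}.$$

*If $\mu$ is noiseless, some such $Z$ has disparity at most the same expression with the terms $w_1\gamma$ and $w_0\gamma$ deleted from the numerators.*

*Proof.* The last term of (1) is now at most $t\gamma$ in absolute value. Hence the lower bounds (3) and (4) hold with $\Delta-\gamma$ in place of $\Delta$. Repeat the proof of Corollary 5, using $\delta_1-\delta_1'=w_1\gamma$.

For the upper bound, reveal the label on a mass $\gamma$ of positives in group 0 and a mass $\gamma$ of negatives in group 1. Encode the rest by Algorithm 1 with contested mass $\Delta-\gamma$. For $0<t<1$, the last term of (1) equals $t\gamma$, so the computation in Theorem 6 applies with $\Delta-\gamma$ in place of $\Delta$. ∎

## 6 Extension to Many Groups and Classes

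Let $A\in[n]$ and $Y\in[m]$. Write $p_a$ for the label distribution of group $a$, and $p=\sum_aw_ap_a$. Consider the convex generator given by $f(x)=(x-1)e^{-1/(x-1)}$ for $x>1$ and $f(x)=0$ otherwise. With $d_{ay}=p_a(y)-p(y)$, its divergence is

$$D_f(p_a\|p)=\sum_{y:\,d_{ay}>0}d_{ay}\,e^{-p(y)/d_{ay}}.$$

Put $D=\max_aD_f(p_a\|p)$. Let $\mathrm{OPT}=\min_q\sum_ad_{\rm TV}(p_a,q)$ be the TV-barycenter value, which Zhao and Gordon show to be a lower bound on the summed errors of any fair classifier.

**Theorem 8.** *For every $\mu$, every fair $Z$ satisfies $\overline\Gamma(Z)\ge D/(3e)$. If $\mu$ is noiseless, there is a fair $Z$ with*

$$\overline\Gamma(Z)\le\frac{2n}{w}\,e^{(3+\ln n)/w}\,D,$$

*on which every loss has optimal population value at most $2(1+\ln n)\,\mathrm{OPT}$.*

**Remark.** The constants do not depend on the number of classes. Exponential dependence on $1/w$ is necessary in a comparison with $D$. Indeed, for two groups with $\alpha=1$ and $\Delta\to0$, Corollary 5 gives $\varepsilon^*/D\to e^{w_1/w_0}$.

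*Proof of the lower bound.* Fix a group $a$ and a class $y$ with $d=d_{ay}>0$. Let $S=\Pr(Y\ne y\mid Z)$. For $0<t<1/2$, charge $1-t$ for wrongly naming $y$ and $t$ for wrongly failing to name it. It is optimal to name $y$ when $S\le t$.

Let $G_y(t)$ be this head's cost in group $a$ minus its population cost. The calculation behind (1) gives $G_y(t)\ge td-\mathbb E[S\mathbf 1\{S\le t\}]$. With $\varepsilon_y=\sup_{0<t<1/2}G_y(t)\ge0$, we get

$$p(y)=\mathbb E(1-S)\ge\int_0^{1/2}\mathbb E[S\mathbf 1\{S\le t\}]\frac{dt}{t^2}\ge\int_0^{1/2}\frac{(td-\varepsilon_y)_+}{t^2}\,dt.$$

The last integral equals $d\,\Psi(2\varepsilon_y/d)$ when $2\varepsilon_y<d$. In either case,

$$\varepsilon_y\ge\frac d2\,\psi\big(p(y)/d\big)\ge\frac{d}{2e}\,e^{-p(y)/d}.$$

Choose a threshold $t_y<1/2$ for every such class. Allow the user to name one of these classes or to abstain, and charge $2/3$ of the sum of the costs above. This is a loss: its values are at most $\frac23(1+\frac12)=1$, and each label has an action of cost zero.

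At most one class has posterior probability above $1/2$, so the separate optimal heads combine into one optimal head. Its loss in group $a$ exceeds the population loss by $\frac23\sum_yG_y(t_y)$. Some group has loss at most the population loss. Taking suprema over the thresholds and over $a$ proves the bound. ∎

*Proof of the upper bound.* Define

$$c_y=\min_ap_a(y),\qquad\lambda_y=\max_ad_{ay},\qquad\lambda'_y=p(y)-c_y,\qquad r_y=\lambda_y+\lambda'_y.$$

Then $-\lambda'_y\le d_{ay}\le\lambda_y$ and $wr_y\le\lambda_y$. Put $r=\sum_yr_y$, $K=2+\ln n$, and

$$\tau_y=\min\{1,\ e^{-(c_y-Kr_y)/\lambda_y}\},$$

with $\tau_y=1$ if $r_y=0$. We will construct a fair $Z$ such that

$$\overline\Gamma(Z)\le2\sum_yr_y\tau_y,\qquad\text{every optimal population loss is at most }(1+\ln n)\,r.\tag{5}$$

The disparity bound then follows from

$$r_y\tau_y\le w^{-1}e^{(K+1)/w}\lambda_ye^{-p(y)/\lambda_y}\quad\text{and}\quad\sum_{y:\,r_y>0}\lambda_ye^{-p(y)/\lambda_y}\le nD.$$

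The accuracy bound follows because $r\le\sum_a\|p_a-q\|_1$ for every $q$.

*Step 1: reduction to at most $n$ classes.* The vectors $(d_{ay})_a$ lie in a space of dimension $n-1$ and sum to zero over $y$. Thus the cone

$$\Big\{\theta\in\mathbb R^m_+:\ \sum_y\theta_yd_{ay}=0\text{ for all }a\Big\}$$

contains the all-ones vector, and its extreme rays have at most $n$ nonzero coordinates. Write the all-ones vector as a sum $\sum_k\theta^{(k)}$ of vectors on extreme rays.

Publish an index $k$ drawn with probability $\theta^{(k)}_Y$. This index is independent of $A$. Conditioning on it multiplies $c_y,\lambda_y,\lambda_y',r_y$ by $\theta_y^{(k)}/\Pr(k)$ and leaves $\tau_y$ unchanged on the surviving classes. Both bounds in (5) therefore average correctly over $k$, and we may assume $m\le n$.

*Step 2: construction.* Let $\mathcal G=\{y:\tau_y<1\}$ and $r_{\mathcal G}=\sum_{y\in\mathcal G}r_y$.

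If $r_{\mathcal G}\le r/2$, reveal each label $y$ on a mass $c_y$ of each group, and send everything else to one symbol. That symbol has the same mass in all groups, and this mass is at most $r\le2\sum_yr_y\tau_y$. Optimal heads incur no loss elsewhere, so (5) holds.

Otherwise, let $q_y=r_y/r_{\mathcal G}$ on $\mathcal G$ and $q_y=0$ elsewhere. Let $e_y$ be the $y$-th unit vector and $x_y(s)=(1-s)e_y+sq$. For each symbol, we specify its vector of joint probabilities with the labels in group $a$.

1. For $y\in\mathcal G$ and $s\in[\tau_y,1]$, the symbol $(y,s)$ has vector density
$$\rho_y(s)\,x_y(s)+d_{ay}(e_y-q),\qquad\rho_y(s)=\frac{\lambda_y}{s}+\frac{\lambda'_y(1-q_y)}{1-s(1-q_y)}.$$
2. For each $y$, a symbol $y^*$ has vector $\tau_y\big[\lambda'_ye_y+\lambda_yq+d_{ay}(e_y-q)\big]$.
3. For each $y$, a symbol revealing $y$ has vector $g_ye_y$. Here $g_y$ is chosen so that the terms not depending on $a$ add up to $p$.

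The vectors in items 1 and 2 are nonnegative because $-\lambda_y'\le d_{ay}\le\lambda_y$. All coordinate sums are independent of $a$. The terms depending on $a$ add up to $\sum_yd_{ay}(e_y-q)=p_a-p$. Since the encoder knows $Y$, this defines a fair representation provided every $g_y\ge0$.

In items 1 and 2, write the terms not depending on $a$ as a combination of the vectors $e_y$ and $q$. The total coefficient of $e_y$ is at most $\lambda_y\ln(1/\tau_y)+\lambda_y'$. The total coefficient of $q$ is at most

$$\sum_y\lambda_y+\sum_{y\in\mathcal G}\lambda_y'\ln\frac1{q_y}\ \le\ r+r_{\mathcal G}\ln n\ \le\ Kr_{\mathcal G},\tag{6}$$

because the entropy of $q$ is at most $\ln n$. A class $y\in\mathcal G$ therefore supplies at most $(c_y-Kr_y)+\lambda_y'+Kr_y=p(y)$. Any other class supplies $\lambda_y'\le p(y)$. Hence $g_y\ge0$.

*Step 3: the losses.* Fix a loss $L$. On all symbols attached to $y$, a head may take an action that costs zero on $y$. Its population loss is at most the coefficient of $q$, so (6) gives the second part of (5).

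Let $B(x)=\min_{v\in L}\langle v,x\rangle$, which is concave and Lipschitz. The population posterior at $(y,s)$ is $x_y(s)$. The action $v(s)$ chosen there by an optimal head gives a supporting line of $s\mapsto B(x_y(s))$. Hence

$$\langle v(s),q-e_y\rangle=\frac d{ds}B(x_y(s))\quad\text{for almost every }s.$$

Let $v_y^*$ be the action at $y^*$, averaging actions if the head is randomized. The part of group $a$'s loss that depends on $a$ is

$$\sum_yd_{ay}\Big[B(x_y(\tau_y))-B(q)+\tau_y\langle v_y^*,e_y-q\rangle\Big].$$

The terms $B(q)$ cancel because $\sum_yd_{ay}=0$. Since $0\le B(x_y(\tau_y))\le\tau_y$, the rest of each bracket has absolute value at most $2\tau_y$. Finally, $|d_{ay}-d_{a'y}|\le r_y$ for any two groups, which proves (5). ∎

## 7 Label Noise Limits Accuracy Parity

We return to two groups and binary labels, now with arbitrary $\mu$. Algorithm 1 relies on individuals whose labels are certain. With noise, the answer depends on the quality of the most confident predictions.

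For $u\in[0,1]$, define the following minima over randomized classifiers of $X$:

$$J_a(u)=\min\{\mathrm{FN}_a:\mu_a(\widehat Y=0)=u\},\qquad K_a(u)=\min\{\mathrm{FP}_a:\mu_a(\widehat Y=1)=u\}.$$

Thus $J_a$ is the integrated quantile function of the Bayes score $\mu_a(Y=1\mid X)$ in group $a$. Extend both functions by zero for $u<0$ and with slope one for $u>1$. They are convex, have slopes in $[0,1]$, and satisfy $K_a(u)=J_a(1-u)+u-\pi_a$.

Let $\xi$ be exponential with mean one, and set

$$\Phi=\max\Big\{\sup_{u\ge0}e^{-u/\delta_0}J_0(u),\ \ \mathbb EJ_1(\delta_0\xi),\ \ \sup_{u\ge0}e^{-u/\delta_1}K_1(u),\ \ \mathbb EK_0(\delta_1\xi)\Big\}>0.$$

**Theorem 9.** *For every $\mu$,*

$$\Phi\ \le\ \inf_{Z\ \mathrm{fair}}\Gamma(Z)\ \le\ \frac{2e}{w}\big(2+e^{1/w}\big)\,\Phi.$$

Substituting power laws into $\Phi$ gives the following rates.

**Corollary 10.** *Suppose that all $J_a(u)$ and $K_a(u)$ lie between $cu^{1+k}$ and $Cu^{1+k}$ on $[0,1]$, where $c>0$ and $k\ge0$. Then the optimal disparity has order $\Delta^{1+k}$, with constants depending only on $c,C,k,w$.*

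**Remark.** Bayes scores bounded away from 0 and 1 give order $\Delta$. Scores whose densities are bounded above and below on $[0,1]$ give order $\Delta^2$.

The proof uses the classical martingale coupling theorem (Strassen, 1965) in the following form. Suppose two laws on $[0,1]$ have integrated quantile functions $I\ge J$, with $I(1)=J(1)$. Then there are variables $V$ and $S$ with these respective laws such that $\mathbb E[S\mid V]=V$.

*Proof of the lower bound.* Let $Z$ be fair and $\varepsilon=\Gamma(Z)$. Let $U$ be the rank of $\eta$, with ties broken at random. Then $U$ is uniform on $[0,1]$ and independent of $A$, and $\eta=T(U)$ for a nondecreasing function $T$.

Put $I_a(u)=\mu_a(Y=1,U\le u)$, extended with slope one beyond 1, and let $I=w_0I_0+w_1I_1$. Then $I_a\ge J_a$, and $I'=T$ almost everywhere on $(0,1)$. The head $\mathbf 1\{U>u\}$ is $T(u)$-optimal, so (1) gives

$$|I_0-I_1-\Delta I'|\le\varepsilon\tag{7}$$

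almost everywhere on $(0,1)$. Beyond 1, the left side is zero.

Since $w_0(I_0-I_1)=I-I_1$, it follows that $\delta_0I'-I+I_1\le w_0\varepsilon$. Integrating against $e^{-x/\delta_0}/\delta_0$ yields, for every $u\ge0$,

$$e^{-u/\delta_0}I(u)+\int_0^uI_1(x)e^{-x/\delta_0}\frac{dx}{\delta_0}\le w_0\varepsilon.$$

As $I\ge w_0J_0$ and $I_1\ge J_1$, the first two terms of $\Phi$ are at most $\varepsilon$. The other two follow by symmetry. ∎

*Proof of the upper bound.* We first solve (7) with $\varepsilon=0$ on the real line, and then correct the boundary values.

*Step 1: an auxiliary function.* Let $G(u)=J_0(u-\delta_0)$. We claim that there is a convex $H_0$ with slopes in $[0,1]$ such that

$$0\le H_0\le G,\qquad\mathbb EH_0(u+\delta_0\xi)\ge J_0(u)\ \text{ for all }u,\qquad\mathbb EH_0(\delta_0\xi)\le2\Phi.\tag{8}$$

If $\mathbb EG(\delta_0\xi)\le\Phi$, take $H_0=G$ and use Jensen's inequality. Otherwise choose $v>0$ with

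$$\int_v^\infty G(x)e^{-x/\delta_0}\frac{dx}{\delta_0}=\Phi.$$

Obtain $H_0$ by replacing $G$ to the left of $v$ with the positive part of a supporting line at $v$. The middle inequality of (8) is trivial for $u<0$ and follows from Jensen's inequality for $u\ge v$. For $0\le u<v$, its left side is at least $e^{u/\delta_0}\Phi\ge J_0(u)$.

The positive part of the supporting line is either zero or has the form $h(x-v')_+\le G(x)$, with $h>0$ and $v'\ge0$. Its contribution to $\mathbb EH_0(\delta_0\xi)$ is at most

$$h\delta_0e^{-v'/\delta_0}\le G(v'+\delta_0)e^{-v'/\delta_0}=J_0(v')e^{-v'/\delta_0}\le\Phi.$$

This proves (8).

*Step 2: exact parity on the line.* By symmetry, some $\overline H_1$ satisfies (8) with $K_1,\delta_1$ in place of $J_0,\delta_0$. Put $\kappa=\alpha-\delta_0=\beta+\delta_1$ and $H_1(u)=\overline H_1(1-u)+u-1+\kappa$. The relation between $J_1$ and $K_1$ gives

$$H_1(u)\le J_1(u+\delta_1),\qquad\mathbb EH_1(u-\delta_1\xi)\ge J_1(u).$$

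The function $H=\max\{H_0,H_1\}$ is convex and nonnegative, with slopes in $[0,1]$. Moreover,

$$\mathbb EH(\delta_0\xi)\le2\Phi+e^{\delta_1/\delta_0}\,\mathbb EJ_1(\delta_0\xi)\le\Lambda:=(2+e^{1/w})\Phi.$$

Symmetrically, $\overline H(u)=H(1-u)+u-\kappa$ satisfies $\mathbb E\overline H(\delta_1\xi)\le\Lambda$. Define

$$F_0(u)=\mathbb EH(u+\delta_0\xi),\qquad F_1(u)=\mathbb EH(u-\delta_1\xi).$$

These functions are convex and continuously differentiable, with $F_a\ge J_a$ and $0\le F_a'\le1$. Differentiating gives $F_0-\delta_0F_0'=H=F_1+\delta_1F_1'$. Therefore

$$F_0-F_1=\Delta(w_0F_0'+w_1F_1').\tag{9}$$

Since $H$ is nonnegative and nondecreasing, $F_1(u)\le F_0(u)\le e^{u/\delta_0}F_0(0)$ for $u\ge0$. Together with the symmetric statement, this gives

$$F_a(u)\le\Lambda e^{u/\delta_0},\qquad\overline F_a(u):=F_a(1-u)+u-\pi_a\le\Lambda e^{u/\delta_1}\qquad(u\ge0).\tag{10}$$

*Step 3: boundary values.* Let $\sigma=e\Lambda/(w\Delta)$. If $\sigma\ge1/2$, a constant representation has $\Gamma\le\Delta\le2e\Lambda/w$, and we are done. Assume $\sigma<1/2$.

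Let $I_a$ be the greatest convex function on $[0,1]$ that lies below $F_a$ and has $I_a(0)=0$ and $I_a(1)=\pi_a$. Since $J_a$ is such a function, $I_a\ge J_a$. The graph of $I_a$ follows the tangent to $F_a$ from $(0,0)$, then $F_a$ itself, and then the tangent to $(1,\pi_a)$. Either tangent segment may be a single point. The two tangent slopes are

$$s_a=\inf_{0<u\le1}\frac{F_a(u)}u\le\sigma,\qquad s_a'=1-\inf_{0<u\le1}\frac{\overline F_a(u)}u\ge1-\sigma,$$

where we used (10) at $u=\delta_0$ and $u=\delta_1$. In particular $s_a<s_a'$, so the tangency points occur in the stated order.

Thus $I_a'$ is $F_a'$ clipped to $[s_a,s_a']$, and $|I_a'-F_a'|\le\sigma$. The difference $F_a-I_a\ge0$ is largest at an endpoint, where (10) bounds it by $\Lambda$. With $I=w_0I_0+w_1I_1$, equation (9) now gives

$$|I_0-I_1-\Delta I'|\le\Lambda+\Delta\sigma\le2e\Lambda/w\quad\text{on }[0,1].\tag{11}$$

*Step 4: the encoder.* Let $U$ be uniform on $[0,1]$. In group $a$, the coupling theorem lets us draw from the Bayes score a variable $V$, distributed as $I_a'(U)$, with $\mu_a(Y=1\mid V)=V$. Then draw $Z$ from the conditional law of $U$ given $I_a'(U)=V$. In both groups $Z$ is uniform, and $\mu_a(Y=1\mid Z)=I_a'(Z)$.

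Both $I_a'$ are nondecreasing, so both are constant on any interval $\{I'=t\}$. If this interval is nonempty, (1) shows that the signed disparity of any $t$-optimal head equals $I_0-I_1-\Delta I'$ at one of its points. If $t<I'(0)$, the disparity is $\Delta t\le\Delta I'(0)$, which (11) bounds at $u=0$. The case $t>I'(1)$ is symmetric. Hence $\Gamma(Z)\le2e\Lambda/w$. ∎

## 8 Related Work

**Fair Representations and Accuracy Parity.** Zhao and Gordon (2022) is the closest work, and inequality (4) is their lower bound argument. Xian et al. (2023) determine the optimal error under statistical parity for noisy multi-class problems. Shen et al. (2021) bound several fairness measures linearly in the fairness and discriminativeness of a representation, while Lechner et al. (2021) prove impossibility results when the task varies. In regression with a fixed loss, Chi et al. (2021) study accuracy disparity, and Chzhen and Schreuder (2020) combine demographic parity with equal group risks. We fix the label and let the loss, and with it the head, vary. To our knowledge, the smallest disparity in this setting has not been studied before.

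**Calibration and Equal Costs.** Extending Kleinberg et al. (2017), Pleiss et al. (2017) show that, with unequal base rates, an imperfect score calibrated within each group cannot satisfy two distinct equal-cost constraints on its generalized error rates. The score of Algorithm 1 is calibrated only on the whole population, and our costs are those of the resulting decisions, so their theorem does not apply. Reich and Vijaykumar (2021) use mean-preserving contractions to obtain equal error rates at a decision maker's cutoff. The same device appears in Step 4 of Theorem 9.

**Information Design.** Liang et al. (2021) study a designer who garbles the inputs of an accuracy-maximizing agent in order to control group errors. Their loss is given in advance. Our model adds the independence constraint and requires one garbling to work for all losses. Strack and Yang (2024) characterize the signals that are independent of a protected attribute. Choosing a posterior distribution that equalizes a quantity over a continuum of thresholds has a precedent in Roesler and Szentes (2017). Evaluating a forecast against all bounded decision problems follows Schervish (1989) and Kleinberg et al. (2023).

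## 9 Discussion and Conclusion

Unequal base rates prevent a fair representation from providing exact accuracy parity for every loss. With noiseless labels, however, the obstruction is exponentially small, although the price of statistical parity is linear in the base-rate gap. With noisy labels, it is governed by the errors among the most confident predictions.

Our lower bounds also apply to encoders that cannot see the protected attribute. Our constructions use that attribute and assume a known distribution. The guarantees concern heads that minimize population loss, although (1) shows that a head tuned for $t'$ and evaluated at $t$ has disparity at most $\Gamma(Z)+\Delta|t-t'|$. The optimal disparity for attribute-blind encoders, for finite samples, and for noisy multi-class labels remains open.
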